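# Which Tracking Accuracies Are Assignable in Non-triangular Interconnected Systems? Asymptotically Sharp Bounds via Decentralized Intermittent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the outputs of an interconnected system can track their references under time-varying non-triangular uncertainties. The subsystems have arbitrary orders $n_i\ge3$. Their unmatched couplings obey known linear growth bounds, with arbitrary topology and strength. We introduce an explicit index $\Gamma(E)$ of the vector $E$ of required steady-state errors, and consider errors that are small relative to the disturbance levels and to the nonzero reference amplitudes. If $\Gamma(E)>\kappa$, no deterministic causal controller achieves $E$, even with continuous centralized feedback. If $\Gamma(E)\le1/\kappa$, a decentralized adaptive controller with event-triggered states and inputs achieves $E$ globally and without Zeno behavior. The factor $\kappa$ is bounded by an absolute constant, and it tends to one as the smallest order grows and the relative errors decrease. When all disturbance levels are positive, it follows that every accuracy is assignable if and only if the coupling graph is acyclic. For subsystems of common order $n$, disturbance level $D$ and small total coupling gain $h$, the optimal error is $\frac2\pi(n-2)h^{1/(n-2)}D$, up to a factor $1+O(n^{-1/3})$.

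## I. Introduction

For uncertain systems in triangular form, tracking accuracy is a design parameter. Almost disturbance decoupling [4] and prescribed performance control [5] make the error as small as desired by raising the gains. Funnel control now offers prescribed error bounds under event-triggered implementation as well [6].

Considerable effort has gone into removing the triangular structure. Cai et al. treated uncertainties bounded by the norm of the whole state, first for one system [2] and then for networks [3]. Sun, Huang and Song [1] added time-varying parameters and event-triggered states and inputs. A stochastic output-feedback version appears in [7]. These works give sufficient conditions for stability. The objective in [1] includes an assignable residual set for the outputs, and tracking is left there as an open problem.

There is a known reason to expect a limit. A small non-triangular term can create fast unstable zero dynamics [8]. Unstable zeros bound the achievable quadratic cost of linear [9], [10] and nonlinear [11] plants. Those bounds concern one known plant. Exact robust peak-performance tests also exist, for a given linear loop with dynamic uncertainty [12]. Neither kind of result says which error vectors an arbitrary nonlinear controller can guarantee for the uncertain networks of [1], [3], or what is lost by using local intermittent measurements. This is a question about the capability of feedback, in the sense of [13].

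We answer it, for small errors, up to a factor that is independent of the network and tends to one for high orders. Two difficulties arise. First, a nonlinear controller can shift the peaks of different subsystems in time, so worst-case gains cannot simply be added in a lower bound. We use random signs and obtain an inequality that is linear in time averages. Second, a subsystem that rejects its disturbance faster also disturbs its neighbors more, so the bandwidths must be chosen jointly. We show by convex duality that the obstructions in the lower bound are, up to the stated factor, the only obstructions to this choice. Butterworth gains then attain the same leading constant as the lower bound.

## II. Problem Formulation

Consider $N$ interconnected subsystems

$$
\begin{aligned}
\dot x_{i,k}&=x_{i,k+1}+f_{i,k}(x,u,t),\qquad k=1,\dots,n_i-1,\\
\dot x_{i,n_i}&=u_i+\varphi_i^T(x_i)\theta_i(t)+\psi_i(x_i)+f_{i,n_i}(x,u,t),\\
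y_i&=x_{i,1},
\end{aligned}\tag{1}
$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R$ and $n_i\ge3$. The functions $\varphi_i,\psi_i$ are known and locally Lipschitz. The unknown $f_{i,k}$ are piecewise continuous in $t$ and locally Lipschitz in $x$, locally uniformly in $t$.

Put $m_i=n_i-2$ and $n_0=\min_i n_i$. Vector inequalities are componentwise. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

**Assumption 1.** There are known constants $h_{ij},\epsilon_i\ge0$ and an unknown constant $L$ such that

$$
|f_{i,k}|\le\sum_{j=1}^N h_{ij}\|x_j\|+\epsilon_i\quad(k<n_i),\qquad |f_{i,n_i}|\le L(1+\|x\|).\tag{2}
$$

**Assumption 2.** Each $\theta_i$ is piecewise continuous and bounded, with an unknown bound.

**Assumption 3.** Each reference $r_i$ is $C^{n_i}$, with $r_i^{(n_i)}$ bounded. The vector $\mathbf r_i=(r_i,\dots,r_i^{(n_i-1)})^T$ is available to subsystem $i$ and satisfies $\|\mathbf r_i\|\le R_i$, with $R_i\ge0$ known.

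Write $H=[h_{ij}]$. The *coupling graph* has an edge $j\to i$ when $h_{ij}>0$, and a self-loop counts as a cycle. The *disturbance level* of subsystem $i$ is

$$
D_i=\epsilon_i+\sum_j h_{ij}R_j .
$$

A *causal controller* is any deterministic control rule with the following property. If two plants agree for $t<t_1$, then for the same initial state and references their trajectories agree on $[0,t_1]$. It may thus use all states, the entire references and the past uncertainties.

A vector $E>0$ is *achievable* if some causal controller ensures the following for all initial states and all plants and references satisfying Assumptions 1–3:

- The state exists and is bounded on $[0,\infty)$.
- $\limsup_{t\to\infty}|y_i-r_i|\le E_i$ for every $i$.

The objective is to describe the achievable vectors and to attain them by local intermittent feedback. For a weight vector $w\ge0$, $w\ne0$, and each $i$ with $w_i>0$, let

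$$
\lambda_i(w)=\left(\frac{(H^Tw)_i}{w_i}\right)^{1/m_i},\qquad T_i(w)=\frac2\pi\,m_i\,\lambda_i(w).\tag{3}
$$

Define

$$
\Gamma(E)=\sup_{w}\ \frac{\sum_i w_iD_i}{\sum_i w_iE_i/T_i(w)} .\tag{4}
$$

Sums weighted by $w_i$ run over $w_i>0$, and $1/0=\infty$. Note that $\Gamma(cE)=\Gamma(E)/c$.

**Remark 1.** An integrator with input delay $T$ and disturbance bound $D$ has optimal worst-case error $DT$. The condition $\Gamma(E)\le1$ therefore says that, in every weighted average, subsystem $i$ must allow for a delay $T_i(w)$. This delay depends on the gains with which subsystem $i$ acts on the network.

**Remark 2.** In [1], $f_{i,k}=\sum_j f_{ij,k}(x_j,u_j,t)$, and the bounds may depend on $k$. Theorem 1 below uses only uncertainties of that additive form, acting in the equations with $k=1$. Theorem 2 applies after maximizing the bounds over $k<n_i$. The global Lipschitz condition on $\varphi_i,\psi_i$ in [1] is not needed.

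## III. Accuracy Limit of Continuous Feedback Control

This section gives a lower bound for all causal controllers. We first show that a function starting from rest remains negligible for about $2m/\pi$ time units, unless it or its $(m+1)$th derivative is large. This is a time-domain form of Bode's gain–phase relation [14].

**Lemma 1.** Let $n\ge3$, $m=n-2$ and $p=n-1$. There is $\ell_n>0$, with

$$
\frac{2m}{\pi\ell_n}\le1+Cn^{-1/3},\tag{5}
$$

such that the following holds. Let $Y\in C^p[0,\infty)$ have a bounded $p$th derivative, and let $Y(0)=\dots=Y^{(p-1)}(0)=0$. Then for every $\lambda>0$ and $\tau=\ell_n\lambda$,

$$
|Y(\tau)|\le\frac1{8n}\int_0^\infty e^{-t/\tau}\left(\frac{|Y(t)|}{\tau}+\lambda^m|Y^{(p)}(t)|\right)dt .\tag{6}
$$

**Proof.** See Appendix A.

**Theorem 1.** Consider system (1) under Assumptions 1–3, and let $E$ be achievable.

i) For every $w\ge0$, $w\ne0$,

$$
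\sum_i w_i\epsilon_i\le\sum_i\frac{w_iE_i}{(m_i!)^{1/m_i}\lambda_i(w)} .\tag{7}
$$

In particular, $\Gamma(E)\le2e/\pi$ if all $R_i=0$.

ii) Let $0\le\delta\le1/2$, and suppose that $E_i\le\delta R_i$ whenever $R_i>0$. Then

$$
\Gamma(E)\le1+C\,(n_0^{-1/3}+\delta).
$$

**Proof.** Fix $w$ and a vector $E'>E$. We may assume that $\lambda_i=\lambda_i(w)>0$ on the support of $w$, since otherwise there is nothing to prove. On that support, choose window lengths $\tau_i=(m_i!)^{1/m_i}\lambda_i$ for i), and $\tau_i=\ell_{n_i}\lambda_i$ for ii). The proof has four steps.

**Step 1: A family of plants.** Fix an initial state. Take $r_i\equiv R_i$, $\theta_i=0$, $f_{i,k}=0$ for $k\ge2$, and

$$
f_{i,1}=\xi_i(t)\,b_i(x),\qquad b_i(x)=\epsilon_i+\sum_jh_{ij}\|x_j\| .
$$

If $w_i=0$, set $\xi_i=0$. Otherwise $\xi_i$ is a constant sign on each window $[l\tau_i,(l+1)\tau_i)$. Every choice of signs satisfies (2). By causality, the trajectory on $[0,t]$ depends only on the finitely many signs whose windows start before $t$. Write $e_i=y_i-r_i$.

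We claim that there are $t_0$, $B<\infty$ and a choice of the signs starting before $t_0$ such that every continuation satisfies

$$
\|x(t)\|\le B,\qquad |e_i(t)|\le E_i'\qquad\text{for all }i\text{ and all }t\ge t_0 .\tag{8}
$$

Otherwise, for $B=1,2,\dots$ in turn, we could extend the signs already fixed until one time unit after a violation of (8). The resulting plant would have an unbounded state or $\limsup|e_i|\ge E_i'$ for some $i$. This contradicts achievability.

**Step 2: Random signs.** Draw all remaining signs independently and uniformly. At any fixed time, expectations are finite sums. By (8), there is a sequence of times $t\to\infty$ along which

$$
\frac1t\int_{t_0}^t\mathbb E\|x_j\|\,dt'\to X_j\qquad\text{for every }j .
$$

The corresponding average of $\mathbb Eb_i$ is $\bar b_i$, where

$$
\bar b_i=\epsilon_i+\sum_jh_{ij}X_j,\qquad X_j\ge(R_j-E_j')_+ .\tag{9}
$$

Fix $i$ with $w_i>0$, and drop the subscript from $n_i,m_i,\tau_i,\lambda_i$. Let $\beta_l$ and $\chi_l$ be the means of $\mathbb Eb_i$ and $\mathbb E\|x_i\|$ over the $l$th window. For a window with start $t_1=l\tau\ge t_0$ and sign $\xi$, define

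$$
Y(t)=\mathbb E\Big[\xi\int_{t_1}^{t_1+t}x_{i,2}\,dt'\Big].
$$

For $1\le k\le n-1$ we have $Y^{(k)}(t)=\mathbb E[\xi\,x_{i,k+1}(t_1+t)]$. These derivatives vanish at $t=0$, because $x(t_1)$ is independent of $\xi$. Also

$$
|Y^{(n-1)}(t)|\le\mathbb E\|x_i(t_1+t)\|\le B .
$$

The first equation of (1), together with $\mathbb E[\xi e_i(t_1)]=0$, gives

$$
Y(t)=\mathbb E[\xi\,e_i(t_1+t)]-\mathbb E\Big[\xi\int_{t_1}^{t_1+t}\xi_ib_i\,dt'\Big].
$$

Since $\xi\xi_i=1$ on the chosen window,

$$
|Y(\tau)|\ge\tau\beta_l-E_i',\qquad |Y(t)|\le E_i'+\int_{t_1}^{t_1+t}\mathbb Eb_i\,dt' .\tag{10}
$$

**Step 3: Proof of i).** Taylor's formula gives $|Y(\tau)|\le(\tau^m/m!)\,\tau\chi_l=\lambda^m\tau\chi_l$. Combine this with (10) and average over $l$ to get

$$
\bar b_i\le E_i'/\tau_i+\lambda_i^{m_i}X_i .
$$

Multiply by $w_i$ and sum. By (9) and (3),

$$
\sum_iw_i\bar b_i=\sum_iw_i\epsilon_i+\sum_{j=1}^N(H^Tw)_jX_j,\qquad w_i\lambda_i^{m_i}=(H^Tw)_i .\tag{11}
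$$

Thus the terms in $X_i$ on the right are absorbed on the left. Letting $E'\downarrow E$ proves (7). The bound on $\Gamma$ follows from $(m!)^{1/m}\ge m/e$.

**Step 4: Proof of ii).** Apply Lemma 1 and split the integral into windows. By (10),

$$
\tau\beta_l-E_i'\le\frac1{8n}\sum_{q\ge0}e^{-q}\Big[E_i'+\tau(\beta_l+\dots+\beta_{l+q})+\lambda^m\tau\chi_{l+q}\Big].
$$

Average over $l$. The sequences are bounded, so fixed shifts do not change their limiting averages, and dominated convergence applies to the sum over $q$. Since $\sum e^{-q}<2$ and $\sum(q+1)e^{-q}<3$,

$$
\Big(1-\frac3{8n}\Big)\bar b_i\le\Big(1+\frac1{4n}\Big)\frac{E_i'}{\tau}+\frac{\lambda^mX_i}{4n}.
$$

Consequently,

$$
\bar b_i\le\Big(1+\frac1{n_0}\Big)\frac{E_i'}{\tau_i}+\frac{\lambda_i^{m_i}X_i}{n_0}.
$$

Multiply by $w_i$, sum, and use (11) and (5):

$$
\sum_iw_i\epsilon_i+\Big(1-\frac1{n_0}\Big)\sum_{j=1}^N(H^Tw)_jX_j\le(1+Cn_0^{-1/3})\sum_i\frac{w_iE_i'}{T_i(w)} .
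$$

Insert the lower bound on $X_j$ from (9), and then let $E'\downarrow E$. Since $(R_j-E_j)_+\ge(1-\delta)R_j$, the left side is at least $(1-1/n_0)(1-\delta)\sum_iw_iD_i$. This proves ii). ∎

**Remark 3.** For one subsystem, the coupling $f_1=hx_n$ gives the numerator $1+hs^m$. Summed over its right half-plane zeros $z$, the quantity $2\sum1/z$ of [10] is asymptotic to $\frac2\pi mh^{1/m}$ as $m\to\infty$. This explains the constant in (3). Theorem 1 shows that the same constant governs peak errors in uncertain networks of arbitrary topology and unequal orders.

## IV. Decentralized Event-triggered Adaptive Tracking Control

We now show that local intermittent feedback matches Theorem 1.

### A. Event Triggering Mechanism

We use fixed thresholds, as in [1], [15]. The controller of subsystem $i$ holds the last transmitted value $\bar x_{i,k}$ of each local state. The actuator holds the last transmitted value $u_i$ of the control signal $v_i$. All signals are transmitted at $t=0$, and afterwards at the times

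$$
\begin{aligned}
t^i_{k,l+1}&=\inf\{t>t^i_{k,l}:\ |x_{i,k}(t)-x_{i,k}(t^i_{k,l})|\ge\Delta x_{i,k}\},\\
t^i_{u,l+1}&=\inf\{t>t^i_{u,l}:\ |v_i(t)-v_i(t^i_{u,l})|\ge\Delta u_i\},
\end{aligned}\tag{12}
$$

where all thresholds are positive. Subsystems exchange no data.

### B. Controller Design

Let $a(s)=\sum_{k=0}^pa_ks^k$ be the Butterworth polynomial of degree $p$, that is, the monic Hurwitz polynomial with $|a(\mathrm i\nu)|^2=1+\nu^{2p}$. Its role in quadratic cheap control is classical [9]. Here we need its peak gains, uniformly in the degree.

**Lemma 2.** Let $n\ge3$, $m=n-2$, $p=n-1$ and $\omega\ge16p$. Suppose that $z(t)\in\mathbb R^n$ satisfies $\dot z_k=z_{k+1}+f_k$, with $|f_k|\le F(t)$, for $k\le p$. Put $\eta=\sum_{k=1}^na_{k-1}\omega^{1-k}z_k$. Then

$$
\|z\|\le\zeta+\mu_1*F+\mu_2*|\eta|,\qquad |z_1|\le\zeta+\mu_3*F+\mu_4*|\eta| .\tag{13}
$$

Here $\zeta(t)$ decays exponentially, and the $\mu_q$ are positive measures on $[0,\infty)$ whose masses satisfy

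$$
\begin{aligned}
|\mu_1|&\le C_0n^3\omega^m, & |\mu_2|&\le C_0n^3\omega^{m+1},\\
|\mu_3|&\le\frac{2m}{\pi\omega}\Big(1+Cn^{-1/3}+\frac{Cn}\omega\Big), & |\mu_4|&\le Cn^2 .
\end{aligned}\tag{14}
$$

**Proof.** See Appendix B.

Take $C_0\ge1$, and define

$$
K_j=C_0n_j^3,\qquad \kappa_0=\max_j\Big(1+\frac2{n_j}\Big)\big(2K_j(n_j+2)\big)^{1/m_j}\le1+Cn_0^{-1/3}.
$$

The next lemma allocates the bandwidths.

**Lemma 3.** If $\tilde E>0$ and $\Gamma(\tilde E)\le1/\kappa_0$, then there is a vector $A>0$ such that

$$
A_i>D_i+2\sum_jh_{ij}K_j\,\omega_j^{m_j}A_j\quad\text{for all }i,\qquad\text{where }\ \omega_j=\frac{2m_jA_j}{\pi\tilde E_j}.\tag{15}
$$

**Proof.** See Appendix C.

Let the target satisfy $0<E_i\le\delta D_i$ for all $i$. Put

$$
\kappa_1=1+C_1(n_0^{-1/3}+\delta),\qquad \tilde E=E/\kappa_1,
$$

where $C_1\ge16\pi$ is fixed at the end of the proof below. If $\Gamma(E)\le1/(\kappa_0\kappa_1)$, Lemma 3 supplies $A_i$ and $\omega_i$. Since $\tilde E_i/A_i\le\min\{\delta,1/C_1\}$,

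$$
\omega_i\ge16(n_i-1),\qquad n_i/\omega_i\le5\delta .\tag{16}
$$

Let $c_{i,k}=a_{k-1}\omega_i^{1-k}$, using the polynomial of degree $n_i-1$. Choose any $\Delta u_i>0$, and any positive state thresholds with

$$
\Delta_i:=\sum_{k=1}^{n_i}c_{i,k}\,\Delta x_{i,k}\le\tilde E_i/n_i^3 .\tag{17}
$$

Define

$$
\Psi_i(\bar x_i)=1+\max\big\{\|\varphi_i(x_i)\|+|\psi_i(x_i)|:\ |x_{i,k}-\bar x_{i,k}|\le\Delta x_{i,k}\ \text{for all }k\big\}.
$$

The controller is

$$
\begin{aligned}
\bar\eta_i&=\sum_{k=1}^{n_i}c_{i,k}\big(\bar x_{i,k}-r_i^{(k-1)}\big),\qquad v_i=-\hat k_i\,\Psi_i(\bar x_i)\,\bar\eta_i,\\
\dot{\hat k}_i&=\Psi_i(\bar x_i)\,|\bar\eta_i|\,\big(|\bar\eta_i|-3\Delta_i\big)_+,\qquad \hat k_i(0)\ge0 .
\end{aligned}\tag{18}
$$

The dead-zone adaptation follows $\lambda$-tracking [16]. Dominating matched interconnections by local adaptive gains follows [17]. As in [1], constant coefficients keep the triggering error bounded by a constant.

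**Theorem 2.** Consider system (1) under Assumptions 1–3. Let $0<E_i\le\delta D_i$ for all $i$, and suppose that

$$
\Gamma(E)\le\frac1{\kappa_0\kappa_1},\qquad\text{where }\ \kappa_0\kappa_1\le1+C\,(n_0^{-1/3}+\delta).
$$

Then, for every initial state, the controller (18) with the triggering rules (12) ensures the following:

i) All closed-loop signals exist and are bounded on $[0,\infty)$.

ii) Each sensor has a positive minimum inter-event time, and the number of input events per unit time is bounded.

iii) $\limsup_{t\to\infty}|y_i-r_i|\le E_i$ for every $i$.

**Proof.** Let $[0,t_{\max})$ be the maximal interval on which the solution exists and events do not accumulate. Define

$$
z_i=x_i-\mathbf r_i,\quad \eta_i=\sum_kc_{i,k}z_{i,k},\quad \sigma_i=(|\eta_i|-4\Delta_i)_+,\quad F_i=D_i+\sum_jh_{ij}\|z_j\| .
$$

Then $|\bar\eta_i-\eta_i|\le\Delta_i$, and $|f_{i,k}|\le F_i$ for $k<n_i$. By (16), Lemma 2 applies to each subsystem.

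Put $M=H\operatorname{diag}(K_j\omega_j^{m_j})$. Inequality (15) reads

$$
D+2MA<A,\tag{19}
$$

so the spectral radius of $M$ is below $1/2$. In this proof, $B$ denotes finite constants that may depend on the plant, the design, the references and the initial state, but not on $t$.

**1) Stability analysis.** Substitute the first bound of (13) into the definition of $F$. This gives a convolution inequality for $F$ whose matrix of masses is at most $M$. Its Neumann series converges. The remainder tends to zero on compact subintervals of $[0,t_{\max})$, where $F$ is bounded.

Hence $F$, and then $\|z\|$, is bounded by a constant plus convolutions of the $|\eta_j|$ with finite positive measures. Since $|\eta_j|\le\sigma_j+4\Delta_j$, Young's convolution inequality gives a function $Z\ge0$ with

$$
\|z\|\le B+Z,\qquad \int_0^tZ^2\le B\sum_j\int_0^t\sigma_j^2 .\tag{20}
$$

By (1), (2), $|u_i-v_i|\le\Delta u_i$ and $\Psi_i\ge1$,

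$$
\big|\dot\eta_i+c_{i,n_i}\hat k_i\Psi_i\bar\eta_i\big|\le B(\Psi_i+\|z\|).\tag{21}
$$

When $\sigma_i>0$, the signs of $\bar\eta_i$ and $\eta_i$ agree, and $|\bar\eta_i|\ge\sigma_i+3\Delta_i$. Therefore $q_i(t)=\int_0^t\Psi_i|\bar\eta_i|\sigma_i$ satisfies

$$
\hat k_i\ge q_i,\qquad \sigma_i^2\le\dot q_i,\qquad \Psi_i\sigma_i\le\dot q_i/(3\Delta_i).
$$

With (20) and (21), these give

$$
\frac{d}{dt}\frac{\sigma_i^2}2\le-c_{i,n_i}\,q_i\dot q_i+B\dot q_i+B\sigma_iZ .
$$

Integrate, sum over $i$, and apply (20) and the Cauchy–Schwarz inequality:

$$
\frac12\sum_i\big(\sigma_i^2+c_{i,n_i}q_i^2\big)\le B+B\sum_iq_i .
$$

Thus all $q_i$ and $\sigma_i$ are bounded. By the convolution bound above, so are $z$ and $x$.

It follows that $\dot{\hat k}_i$ is bounded. If $t_{\max}$ were finite, $u$ and $\dot x$ would be bounded as well. There would then be finitely many sensor events. Between them $v_i$ would be Lipschitz, so there would be finitely many input events. The solution could then be continued. Hence $t_{\max}=\infty$.

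Suppose that $\hat k_i\to\infty$. By (21) and the boundedness of $x$, eventually $|\eta_i|$ decreases at rate at least one whenever $|\eta_i|\ge2\Delta_i$. Then $|\bar\eta_i|\le3\Delta_i$ after a finite time, and the adaptation stops. This is a contradiction, so $\hat k_i$ and $u_i$ are bounded. This proves i).

Moreover, $\sigma_i$ is Lipschitz and square integrable, so it tends to zero. That is,

$$
\limsup_{t\to\infty}|\eta_i|\le4\Delta_i .\tag{22}
$$

**2) Exclusion of Zeno behavior.** Since $\dot x$ is bounded, the events of each sensor are separated by a positive time. Between sensor events, $v_i$ is Lipschitz with a uniform constant. Two consecutive input events are therefore separated by a fixed positive time, unless a sensor event occurs in the closed interval between them. This proves ii).

**3) Performance analysis.** Let $\bar F_i=\limsup F_i$. By (15) and (17), $4\omega_j\Delta_j\le A_j$. So (13), (14) and (22) give

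$$
\limsup\|z_j\|\le K_j\omega_j^{m_j}(\bar F_j+A_j),
$$

and hence $\bar F\le D+M(\bar F+A)$. By (19), $(I-M)\bar F\le(I-M)A$. Since $(I-M)^{-1}\ge0$, we obtain $\bar F\le A$.

The second bound of (13), with (14)–(17), now gives

$$
\limsup|y_i-r_i|\le\frac{2m_iA_i}{\pi\omega_i}\big(1+Cn_i^{-1/3}+C\delta\big)+Cn_i^2\Delta_i\le\tilde E_i\big(1+C_2(n_0^{-1/3}+\delta)\big).
$$

The constant $C_2$ does not depend on $C_1$. Taking $C_1=\max\{C_2,16\pi\}$ proves iii). ∎

The two theorems combine as follows.

**Corollary 1.** Consider system (1) under Assumptions 1–3, with all $D_i>0$.

i) Let $0<\delta\le1/2$ and $\kappa=1+C(n_0^{-1/3}+\delta)$. Suppose that $0<E_i\le\delta D_i$ for all $i$, and that $E_i\le\delta R_i$ whenever $R_i>0$. If $\Gamma(E)\le1/\kappa$, then (18) achieves $E$. If $\Gamma(E)>\kappa$, no causal controller does.

ii) Every $E>0$ is achievable if and only if the coupling graph is acyclic.

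iii) Fix $n_i=n$, $\epsilon_i=\epsilon$ and $R_i=R$, and let every row of $H$ sum to $h>0$. Let $E^*$ be the infimum of the achievable common errors. For all sufficiently small $h$, uniformly in $N$ and the topology,

$$
\frac1{1+Cn^{-1/3}}\le\frac{E^*}{\frac2\pi(n-2)\,h^{1/(n-2)}\,(\epsilon+hR)}\le1+Cn^{-1/3}.\tag{23}
$$

**Proof.** Part i) restates Theorems 1 and 2.

For ii), suppose first that the graph is acyclic. The support of any $w$ then contains a node with no edge into that support. At this node $T_i(w)=0$. Thus $\Gamma\equiv0$, and Theorem 2 applies to every $E$. If there is a cycle, its indicator vector shows that $\Gamma(\mathbf 1)>0$. Then $\Gamma(c\mathbf 1)\to\infty$ as $c\to0$, and Theorem 1 excludes small $c$.

For iii), put $m=n-2$ and $T=\frac2\pi mh^{1/m}$, and normalize $\sum_iw_i=1$. The power mean inequality gives

$$
\Big(\sum_i\frac{w_i}{\lambda_i(w)}\Big)^{-1}\le\Big(\sum_iw_i\lambda_i(w)^m\Big)^{1/m}\le h^{1/m}.
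$$

Equality holds for a nonnegative left Perron vector of $H$. Hence $\Gamma(c\mathbf 1)=(\epsilon+hR)T/c$. Apply i) with $\delta=1/n$. Its smallness conditions hold for all $c\le\kappa(\epsilon+hR)T$ once $h$ is small. ∎

**Remark 4.** In [1], the residual set is to be reduced by raising the backstepping gains. The stability inequality there also contains the norm of the coordinate change, which grows with those gains. Inequality (7) shows that no other design avoids this conflict. If the orders are at least three and the coupling graph has a cycle with some $\epsilon_i>0$ on it, the residual set cannot be made arbitrarily small, however weak the couplings are.

**Remark 5.** Finding $A$ in (15) is a convex feasibility problem, solved once before operation. It is the only step of the design that uses $H$. The bounds on $\theta_i$ and $f_{i,n_i}$ are never used.

## V. Illustrative Examples

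*One subsystem.* For $N=1$ and $h_{11}=h$, inequality (7) gives $E\ge\epsilon\,((n-2)!\,h)^{1/(n-2)}$. For $h=10^{-6}$, every causal controller therefore obeys the following bounds.

| Order $n$ | 3 | 4 | 6 | 8 | 12 |
|---|---|---|---|---|---|
| Lower bound on $E/\epsilon$ | $10^{-6}$ | $0.0014$ | $0.069$ | $0.29$ | $1.13$ |

For $h=0$, the infimum is zero at every order. If $\epsilon=0$ and $R>0$, then (23) gives an optimal error of order $Rh^{1+1/(n-2)}$. Thus asymptotic tracking cannot be guaranteed even without an additive disturbance.

*Two mutually coupled subsystems.* Let $n_1=n_2=n$, $h_{12}=h_{21}=h$, $h_{11}=h_{22}=0$ and $D_1=D_2=D$. With $w=(t^{n-2},1)$ and $T=\frac2\pi(n-2)h^{1/(n-2)}$, definition (4) becomes

$$
\Gamma(E)=DT\,\sup_{t>0}\frac{1+t^{n-2}}{E_1t^{n-1}+E_2/t}.
$$

Assume $E_1\le E_2$, and put $G=(E_1^{n-1}E_2)^{1/n}$. The denominator is at least every weighted geometric mean of its two terms, and hence at least $G\max\{1,t^{n-2}\}$. It equals $2Gt^{n-2}$ at $t=(E_2/E_1)^{1/n}$. Therefore

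$$
\frac{DT}{2G}\le\Gamma(E)\le\frac{2DT}{G}.
$$

Within the range of Corollary 1 i), the boundary of the achievable set is thus given by $G\asymp DT$, with absolute constants. Along it, $E_2$ scales as $E_1^{-(n-1)}$: accuracy gained in one subsystem is paid for by the other.

## VI. Conclusion

For non-triangular interconnected systems with orders at least three and known bounds on the unmatched couplings, the index (4) determines which small tracking errors are achievable. It does so up to an absolute factor, which tends to one for high orders and small relative errors. Within that factor, decentralized adaptive control with intermittent states and inputs is as accurate as any deterministic causal controller. The absolute constants have not been optimized. The exact boundary at a fixed low order, and the choice of bandwidths when $H$ is unknown, are not settled here.

## Appendix A

**Proof of Lemma 1.** By rescaling time, assume that $\lambda=1$.

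First let $n$ be large. Put $c=n^{-1/3}$, $\ell_n=\frac{2m}\pi(1-c)\ge1$ and $\sigma=1/\ell_n$, and define

$$
Q=\int_0^\infty e^{-\sigma t}\big(|Y|+|Y^{(p)}|\big)\,dt .
$$

The Laplace transform $\hat Y$ is holomorphic for $\operatorname{Re}s>0$. The zero initial data give $(1+|s|^p)|\hat Y(s)|\le Q$ for $\operatorname{Re}s\ge\sigma$.

Let $a$ be the Butterworth polynomial of degree $p$. The function $a(s-\sigma)\hat Y(s)$ is bounded on that half-plane, and its modulus is at most $Q$ on the boundary. By the Phragmén–Lindelöf principle, it is at most $Q$ throughout. Inversion along $\operatorname{Re}s=\sigma+c$ gives

$$
|Y(\ell_n)|\le\frac{Q\,e^{1+c\ell_n}}{2\pi}\int_{\mathbb R}\frac{d\nu}{|a(c+\mathrm i\nu)|}.\tag{24}
$$

Since $a$ is Hurwitz, Poisson's formula gives $\ln|a(c+\mathrm i\nu)|\ge pU(\nu)$, where

$$
U(\nu)=\frac1\pi\int_{\mathbb R}\frac{c\,\ln^+|t|}{c^2+(\nu-t)^2}\,dt .
$$

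We have $U(\nu)\ge\ln^+|\nu|$, because $U\ge0$ and the Poisson integral of $\ln|t|$ is $\ln|c+\mathrm i\nu|$. We also have $U(\nu)\ge U(0)$, because the Poisson mass of each interval $[-r,r]$ is largest at $\nu=0$. Finally,

$$
U(0)\ge\frac{2c}{\pi(1+c^2)}\int_1^\infty\frac{\ln t}{t^2}\,dt\ge\frac{2c}\pi(1-c^2).
$$

Thus $pU(\nu)\ge(m-1)U(0)+2\ln^+|\nu|$, and the integral in (24) is at most $4e^{-(m-1)U(0)}$. It follows that

$$
|Y(\ell_n)|\le2Q\exp\Big(\frac{2c}\pi\big(1-mc+mc^2\big)\Big).
$$

The exponent is asymptotic to $-\frac2\pi n^{1/3}$. So there is an absolute $n_*$ such that the right side is at most $Q/(8n\ell_n)$ for $n\ge n_*$. Since $\ell_n\ge1$, this implies (6).

For $n<n_*$, take $\ell_n=1/(8en)$. Taylor's formula gives $|Y(\ell_n)|\le\ell_n\int_0^{\ell_n}|Y^{(p)}|$, which again implies (6). Inequality (5) holds in both cases for a suitable $C$. ∎

## Appendix B

**Proof of Lemma 2.** We use the Carlson–Beurling inequality: if the Fourier transform $\hat g$ and its derivative are in $L_2$, then

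$$
\|g\|_1\le C\,\|\hat g\|_2^{1/2}\,\|\hat g'\|_2^{1/2}.\tag{25}
$$

The roots $\rho_j$ of $a$ have modulus one and real parts $-\sin\frac{(2j-1)\pi}{2p}$, $j=1,\dots,p$. Hence $a_0=a_p=1$, $0<a_k\le p^k/k!$, and

$$
\Theta:=a_1=-\sum_j\rho_j^{-1}=\frac1{\sin(\pi/2p)}\le\frac{2p}\pi+1 .
$$

The function $P(\nu)=\sum_j|\mathrm i\nu-\rho_j|^{-1}$ satisfies

$$
P\le p^2,\qquad \|P\|_2\le\sum_j\big(\pi/|\operatorname{Re}\rho_j|\big)^{1/2}\le Cp .\tag{26}
$$

For $1\le k\le p$, let $g_k$ solve $a(d/dt)g_k=0$ on $t\ge0$, with $g_k^{(l-1)}(0)=\delta_{lk}$ for $1\le l\le p$. Derivatives below are taken on $t>0$.

*The output kernels.* We have $\hat g_k(s)=\sum_{j\ge k}a_js^{j-k}/a(s)$. Thus $G_\gamma=\sum_k\gamma^{k-1}g_k$ has the transform

$$
\hat G_\gamma(s)=\frac{1-a(\gamma)/a(s)}{s-\gamma}.
$$

Let $\gamma$ be complex with $|\gamma|\le1/(8p)$, and put $b(s)=a(s)e^{-\Theta s}$. The transform of $G_\gamma-e^{\gamma t}\mathbf 1_{[0,\Theta]}$ is $e^{\Theta(\gamma-s)}W(s)$, where

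$$
W(s)=\frac{1-b(\gamma)/b(s)}{s-\gamma},\qquad \frac{b'(s)}{b(s)}=s\sum_j\frac1{\rho_j(s-\rho_j)} .
$$

Put $r=1/(4\sqrt p)$, so that $|\gamma|\le r/2$. On $|s|\le2r$ we have $|\ln b(s)|\le p|s|^2\le1/4$. The maximum principle and Cauchy's estimate give

$$
|W|\le C\sqrt p,\qquad |W'|\le Cp\qquad(|s|\le r).
$$

For $s=\mathrm i\nu$ with $|\nu|\ge r$, we have $|b(s)|\ge1$ and $|s-\gamma|\ge|\nu|/2$. Therefore

$$
|W|\le C/|\nu|,\qquad |W'|\le C/\nu^2+CP(\nu).
$$

On the imaginary axis, these bounds and (26) give $\|W\|_2\le Cp^{1/4}$ and $\|W'\|_2\le Cp$. The factor $e^{-\Theta s}$ is a time shift, and $|e^{\Theta\gamma}|\le C$. So (25) yields

$$
\big\|G_\gamma-e^{\gamma t}\mathbf 1_{[0,\Theta]}\big\|_1\le Cp^{5/8}.
$$

Taking $\gamma=0$, and applying Cauchy's formula on $|\gamma|=1/(8p)$, we obtain

$$
\|g_1\|_1\le\frac{2p}\pi+Cp^{5/8},\qquad \|g_k\|_1\le Cp\,(8p)^{k-1}.\tag{27}
$$

*The derivatives.* The transform of $g_p^{(l)}$ is $s^l/a$ for $l<p$, and $s^p/a-1$ for $l=p$. On the imaginary axis, each of these functions and its derivative is at most $Cp^2/(1+|\nu|)$ in modulus.

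For $l<p$, or for $|\nu|\le2$, this follows from $|a(\mathrm i\nu)|\ge\max\{1,|\nu|^p\}$ and (26). For $l=p$ and $|\nu|\ge2$, use

$$
\Big|\Big(\frac{s^p}{a}\Big)'\Big|=\Big|\frac{s^p}{a}\sum_j\frac{\rho_j}{s(s-\rho_j)}\Big|\le\frac{2p}{\nu^2}
$$

and integrate from infinity. Hence (25) gives

$$
\|g_p^{(l)}\|_1\le Cp^2,\qquad 0\le l\le p .\tag{28}
$$

Comparing initial data shows that $g_k'=g_{k-1}-a_{k-1}g_p$, where $g_j=0$ for $j\le0$. By iteration,

$$
g_k^{(l)}=g_{k-l}-\sum_{j=1}^{\min\{l,k\}}a_{k-j}\,g_p^{(l-j)}.
$$

With (27) and (28), this gives

$$
\|g_k^{(l)}\|_1\le Cp^2(8p)^{k-1},\qquad 0\le l\le p .\tag{29}
$$

*The subsystem.* Put $\tilde z_l=\omega^{1-l}z_l$. In the time variable $\omega t$,

$$
\tilde z_l'=\tilde z_{l+1}+\omega^{-l}f_l\quad(l\le p),\qquad \tilde z_{p+1}=\eta-\sum_{l\le p}a_{l-1}\tilde z_l .
$$

Up to an exponentially decaying term, variation of constants gives

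$$
\tilde z_l=\sum_{k=1}^p\omega^{-k}g_k^{(l-1)}*f_k+g_p^{(l-1)}*\eta+\delta_{l,p+1}\,\eta,\qquad 1\le l\le p+1 .
$$

We have $z_1=\tilde z_1$ and $\|z\|\le\omega^p\sum_l|\tilde z_l|$. Returning to the original time does not change the masses of the convolution measures. This proves (13). Since $8p/\omega\le1/2$, summing (27)–(29) over $k$ and $l$ gives (14). ∎

## Appendix C

**Proof of Lemma 3.** For $A\ge0$, let

$$
\Phi_j(A_j)=2K_jA_j\Big(\frac{2m_jA_j}{\pi\tilde E_j}\Big)^{m_j}.
$$

Each $\Phi_j$ is convex. Suppose that (15) has no solution. Then the open convex set

$$
\{y:\ y>D+H\Phi(A)-A\ \text{ for some }A\ge0\}
$$

does not contain the origin. By separation, there is $w\ge0$, $w\ne0$, such that

$$
w^TD\ge\sum_{j=1}^N\big[w_jA_j-(H^Tw)_j\Phi_j(A_j)\big]\qquad\text{for all }A\ge0 .\tag{30}
$$

If $w_j>0$, then $(H^Tw)_j>0$, since otherwise the right side is unbounded above. Choose

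$$
A_j=\Big(1+\frac2{n_j}\Big)\frac{\tilde E_j}{\kappa_0T_j(w)}\quad\text{if }w_j>0,\qquad A_j=0\quad\text{otherwise}.
$$

By (3) and the definition of $\kappa_0$,

$$
(H^Tw)_j\Phi_j(A_j)=2K_j\Big(\frac{1+2/n_j}{\kappa_0}\Big)^{m_j}w_jA_j\le\frac{w_jA_j}{n_j+2}.
$$

Then (30) gives

$$
w^TD\ge\frac1{\kappa_0}\sum_j\frac{n_j+1}{n_j}\,\frac{w_j\tilde E_j}{T_j(w)} .
$$

Hence $\Gamma(\tilde E)>1/\kappa_0$, a contradiction. ∎
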